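# Limits of Polynomial Signatures against Reflecting Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can slow down signature generation by hiding each of the $n$ invariants of an exploit in a *reflecting set* of $k$ similar tokens. Venkataraman, Blum and Song observed that if no normal packet meets more than a fraction $d$ of these sets, the damage depends on how signatures are represented. Linear separators can be forced to make $\log_{1/d}k$ mistakes, while one very large DNF makes none.

In this paper, we determine the tradeoff between these extremes for signatures that threshold a polynomial. For degree $1\le r\le\min(dn,n/2)$, and $k$ at least a fixed polynomial in $r/d$, the optimal deterministic mistake bound is
$$\Theta\left(\frac{n\log k}{r/d+(1-d)\,n\log(2r/d)}\right).$$
The same formula, with $r=\log_2 s$ and a similar condition on $k$, holds for weighted votes of $s$ token conjunctions of any length, when $(nk)^{10}\le s\le k^{dn/8}$. The lower bounds rest on a form of the Minsky–Papert "one-in-a-box" theorem that gives a dense counterexample. We also show that a randomized algorithm of degree $O(\log k\cdot\log(n\log k))$ makes less than one mistake in expectation.

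## 1 Introduction

Pattern-extraction algorithms learn signatures from exploits that the attacker writes. Venkataraman, Blum and Song [17] model the attacker's influence with reflecting sets, and show that a gap between exploits and normal traffic weakens their lower bounds. With a gap, their bounds depend on the representation. Deterministic algorithms need $(k-1)(dn+1)$ mistakes with conjunctions and $\log_{1/d}k$ with linear separators. The disjunction of all $k^n$ possible signatures needs none.

This raises a question about everything in between. A designer could use products of tokens as features, as polynomial kernels do, or take a weighted vote of many conjunctions. How many mistakes does this save?

We answer the question up to constant factors, when the reflecting sets are large enough and the degree or size lies in the ranges stated above. There are two regimes. For any fixed $d$, degree $r$ improves on linear separators by only a factor of $\Theta(\log 2r)$. When normal packets may miss just one reflecting set, it improves on them by a factor of $\Theta(r)$. In both regimes, a vote of $s$ conjunctions is worth as much as degree $\log s$.

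Known lower bounds on threshold degree [4, 12, 14] show that a low-degree signature must miss *some* exploit. That exploit may omit most of the spurious tokens, and so reveal a great deal about the invariants. To force many mistakes, the attacker needs a missed exploit that reveals little. Our main technical result finds one that reveals the least possible amount, up to a constant factor.

We then consider randomization. When the representation is unrestricted, it saves at most a factor of two. Here it can save much more. With $k=n^{13}$, $d=1-1/n$ and a suitable degree of order $\log^2 n$, deterministic algorithms need $\Theta(n/\log n)$ mistakes, while a randomized algorithm makes at most $1/n$ in expectation.

## 2 Definitions and Overview

We first fix notation, and then state our assumptions.

### 2.1 Definitions

There are $nk$ boolean attributes, with $n,k\ge2$. They are partitioned into reflecting sets, or *blocks*, $C_1,\dots,C_n$ of size $k$. We identify an *instance* $x\in\{0,1\}^{nk}$ with its set of satisfied attributes. The *target* consists of one attribute from each block, and an instance is *malicious* if it contains the target.

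The *overlap-ratio* is a number $d\in\{1/n,\dots,(n-1)/n\}$, and the *gap* is $g=(1-d)n$. An instance is *normal* if it is disjoint from at least $g$ blocks.

A *hypothesis* is a real polynomial $p$ in the attributes. It *accepts* $x$ (labels it malicious) if $p(x)>0$, and *rejects* $x$ otherwise. Its coefficients are unrestricted. Its *size* is its number of monomials, so a hypothesis of size $s$ is a weighted vote of $s$ conjunctions of unnegated attributes. A hypothesis is *sound* if it rejects every normal instance.

We write $\log$ for $\log_2$, $H_r$ for $\sum_{j\le r}1/j$, and $e_j$ for the $j$th elementary symmetric polynomial. Implied constants are absolute unless a parameter is said to be fixed.

### 2.2 Overview of Learning Framework

**Learning model:** We use the mistake-bound model [10]. In each round the algorithm chooses a hypothesis, receives a normal or malicious instance, and is told the correct label. The number of rounds is unbounded.

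**Normal traffic:** Our definition applies the overlap-ratio to the reflected attributes as well as the critical ones. This is the condition in [17, Section 5.2] that makes their DNF correct. If only the critical attributes are constrained, there are more normal instances. Our lower bounds remain valid in that case, but our upper bounds do not apply.

**Algorithm knowledge:** The algorithm knows $d$ and the blocks, but not the target. Our lower bounds allow it unlimited computation.

## 3 Cost of an Instance

In this section, we describe the accounting used in all of our bounds.

A normal instance is non-malicious for every target, so its label reveals nothing. Let $V_i\subseteq C_i$ be the set of attributes present in every malicious instance so far. The consistent targets are exactly the elements of $V_1\times\dots\times V_n$. Define the *densities* and the *cost* of an instance by
$$y_i(x)=\frac{|x\cap V_i|}{|V_i|},\qquad \operatorname{cost}(x)=\sum_{i=1}^n\ln\frac1{y_i(x)}.$$
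Each $y_i$ is a linear polynomial with values in $[0,1]$.

A malicious instance $x$ replaces each $V_i$ by $x\cap V_i$. This lowers $\sum_i\ln|V_i|$ by exactly $\operatorname{cost}(x)$. Thus, *the costs of all malicious instances sum to at most $n\ln k$.*

A deterministic algorithm therefore wants a sound hypothesis that accepts every cheap instance, and the adversary wants a cheap instance that is rejected. For degree $r\le dn$ and large sets $V_i$, we will see that the cheapest rejected instance of the best hypothesis has cost of order
$$L(r)=\frac rd+g\ln\frac{2r}{d}.$$

## 4 Deterministic Algorithms

### 4.1 Learning Model

Let $M_{\deg}(r)$ be the best worst-case number of mistakes of a deterministic algorithm whose hypotheses have degree at most $r$. Define $M_{\rm size}(s)$ in the same way for hypotheses of size at most $s$ and any degree.

The polynomial $e_{dn+1}(y_1,\dots,y_n)$ is zero on normal instances and positive on malicious ones. So $M_{\deg}(dn+1)=0$, and we only consider $r\le dn$.

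### 4.2 Results

All proofs are in the appendix. We begin with the tradeoff for degree.

**Theorem 4.1. (Bounded Degree)** *Let $1\le r\le dn$ be an integer. Then*
$$M_{\deg}(r)\le \frac{8\,n\ln k}{L(r)}.$$
*If $k\ge(10r/d)^{12}$, then also*
$$M_{\deg}(r)=\Omega\left(\frac{(n-r)\ln k}{L(r)}\right).$$

The bounds match for $r\le n/2$. For fixed $d$ they match for every $r\le dn$. Since $L(1)=\Theta(n\ln(1/d))$, the case $r=1$ recovers the order of [17, Theorem 5.3] and shows that it is tight.

Some lower bound on $k$ is necessary, because degree $k$ can test exactly whether a block is missed. Also, the factor $n-r$ cannot in general be replaced by $n$ (Appendix A.3).

Degree may seem a poor measure of complexity, as a long conjunction is cheap to match. The next theorem charges only for the number of conjunctions.

**Theorem 4.2. (Bounded Size)** *Let $s\ge2$ be an integer and $r=\log s$.*

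*(a) If $s\le k^{dn/8}$ and $k\ge(32r/d)^{24}$, then $M_{\rm size}(s)=\Omega\big(n\ln k/L(r)\big)$.*

*(b) If $s\ge(nk)^{10}$, then $M_{\rm size}(s)=O\big(n\ln k/L(r)\big)$.*

Both lower bounds come from an extremal argument. After symmetrizing, we choose the vector of densities that maximizes a weighted absolute value of the hypothesis. The weight penalizes small densities but rewards densities that are exactly zero.

Low degree forces the maximizer to have many zeros, so soundness makes the hypothesis negative there. Maximality implies that it stays negative when the zeros are raised slightly, which gives a rejected exploit. The penalty keeps the other densities large on average, so this exploit is cheap.

### 4.3 Practical Implications

The table gives the optimal deterministic bounds in two regimes. The second row assumes $r\le\min(dn,n/2)$ and the condition on $k$ in Theorem 4.1. The third assumes $k=n$ and $s=n^c$ for a fixed $c\ge20$.

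| Representation | Fixed $d$ | $d=1-1/n$ |
|---|---|---|
| Linear separator (large $k$) | $\Theta(\log k)$ | $\Theta(n\log k)$ |
| Degree $r$ | $\Theta(\log k/\log 2r)$ | $\Theta(n\log k/r)$ |
| Polynomial size | $\Theta(\log n/\log\log n)$ | $\Theta(n)$ |

For $d\ge1/2$, the gain from degree is logarithmic until $r$ is of order $g\log 2g$, and linear afterwards. Thus, when traffic has a large gap, richer polynomial features add little to a linear separator.

These limits come from the representation alone. A rule that may test "is any token of $C_i$ present?" makes no mistakes in this model.

Our lower bounds are asymptotic. We have not optimized the conditions on $k$, and they exceed realistic token counts. The algorithm of Theorem 4.1 runs in polynomial time per round, while that of Theorem 4.2(b) comes from an existence argument.

## 5 Exploiting Randomization

### 5.1 Learning Model

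The algorithm may now draw its hypothesis at random in each round. Let $M_{\rm rand}(r)$ be the best worst-case expected number of mistakes at degree $r$, over sequences fixed in advance. Our upper bound also holds against an adversary that sees all earlier hypotheses, but not the current one.

### 5.2 Results

**Theorem 5.1. (Randomized Algorithms of Polylogarithmic Degree)** *For every integer $t\ge0$, there is a randomized algorithm of degree $2+2t(\lceil\log k\rceil+1)$ that makes no false positives, and at most $(5/6)^t\,n\ln k$ false negatives in expectation.*

At small degree, randomization does not have this effect.

**Theorem 5.2. (Randomized Algorithms of Small Degree)** *If $1\le r\le dn$ and $k\ge(10r/d)^{12}$, then*
$$M_{\rm rand}(r)\ge 2^{-O((r/d)^7)}\cdot\frac{\ln k}{1-d}.$$

For fixed $r$, large $k$ and $d\ge1/2$, this matches the deterministic upper bound up to a constant. The randomized bound stated for linear separators in [17, Theorem 5.4] gives no information when $d>1/2$.

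### 5.3 Practical Implications

Take $k=n^{13}$ and $d=1-1/n$, with $n$ large. By Theorem 4.1, deterministic algorithms need degree $\Omega(n)$ to keep the number of mistakes bounded. By Theorems 5.1 and 5.2, the degree that randomized algorithms need lies between $\Omega((\log n)^{1/7})$ and $O(\log^2n)$. Hiding the current signature thus reduces the required degree from linear to polylogarithmic.

## 6 Related Work

We first discuss learning with restricted hypotheses. The model is due to [17], whose proof for linear separators already forces soundness and then repeatedly shrinks the reflecting sets. Counterexamples that eliminate few targets go back to Angluin's approximate fingerprints [1]. Hellerstein et al. [7] give tight bounds for proper equivalence-query learning of DNF. Klivans and Servedio [8] use degree–weight tradeoffs to obtain mistake bounds for decision lists. We know of no earlier bounds on mistakes in terms of both the hypothesis degree and the gap.

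The closest technical work concerns threshold degree. Making no mistakes in our model means sign-representing a gapped AND of ORs. Minsky and Papert [12] proved the lower bound for $g=1$. Sherstov [14] extended it to other inner functions, and Bouland et al. [4] extended it to a gapped AND. Sherstov and Wu [15] construct refined dual witnesses for the Minsky–Papert function.

Used as a black box in our attack, a threshold-degree bound may lose a factor of $\operatorname{poly}(r)$ in every block it touches. For fixed $d$, this gives the right order within the range such a bound covers. For $g=1$, it gives cost $O(r\log r)$, whereas the true cost is $\Theta(r)$. Lemma A.1 gives the correct order for every gap and every $r\le dn$.

Our upper bounds adapt standard tools: truncated inclusion–exclusion (see [9]), sampling of monomials [5], and probabilistic polynomials for OR [2, 3, 16]. It is also known that randomization can help algorithms with restricted hypotheses [11]. Chase and Mehalel [6] give optimal worst-case bounds for randomized proper learning. Their bounds grow with the number of rounds, while ours concern improper hypotheses and do not.

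## 7 Conclusion

For large reflecting sets, we have determined how the optimal deterministic mistake bound depends on the gap and on the degree or size of a polynomial signature, in the ranges of Theorems 4.1 and 4.2. We have also shown that randomization removes nearly all mistakes at polylogarithmic degree. We leave open the deterministic tradeoff for $r=(1-o(1))n$ and for small $k$, and the exact randomized tradeoff.

## A Proofs for Section 4

We use three classical facts.

- *Markov's inequality* [13]. If $f$ is univariate of degree at most $D$, then $\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$.
- *Chebyshev's growth bound* [13]. For the same $f$, we have $|f(1)|\le T_D(3)\max_{[0,1/2]}|f|$. Here $T_D$ is the Chebyshev polynomial, and $T_D(3)\le6^D$.
- *Symmetrization* [12]. Let $q$ be a polynomial of degree at most $r$ in the entries of a $0/1$ matrix. The average of $q$ over all matrices with given row sums is a polynomial of total degree at most $r$ in those sums.

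### A.1 Finding a Cheap Rejected Instance

**Lemma A.1.** *Let $r,\gamma\ge1$ be integers. Put $N=r+\gamma$, $m=(2N)^6$ and $\Gamma=\{0,1/m,\dots,1\}$. Let $P$ be a polynomial in $N$ variables of total degree at most $r$. Suppose $P(y)\le0$ for every $y\in\Gamma^N$ with at least $\gamma$ zero coordinates. Then $P(y)\le0$ for some $y\in\Gamma^N$ that has no zero coordinate and satisfies*
$$\sum_{i=1}^N\ln(1/y_i)\le33N+14\gamma\ln(4N).\tag{1}$$

*Proof.* We may assume that $P$ is not identically zero.

**Preliminary estimates.** Every point of $[0,1]$ is within $1/(2m)$ of $\Gamma$. So, by Markov's inequality, every univariate $F$ of degree at most $N$ satisfies
$$\max_{[0,1]}|F|\le2\max_\Gamma|F|.\tag{2}$$

Let $f$ have degree at most $r$, and put $F(u)=uf(u)$. Since $F(0)=0$, we have $\max_{[0,1]}|f|\le\max_{[0,1]}|F'|\le4N^2\max_\Gamma|F|$. Applying Markov's inequality to $f$ gives
$$|f(1/m)-f(0)|\le\frac{8N^4}{m}\max_\Gamma|F|=\frac1{8N^2}\max_{u\in\Gamma}|uf(u)|.\tag{3}$$

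Next, let $Q$ have total degree at most $r$ in $j\le N$ variables. We claim that
$$\max_{[0,1]^j}|Q|\le24^N\max_{y\in\Gamma^j}|Q(y)|\prod_iy_i.\tag{4}$$
Write $\mu$ for the maximum on the right. Applying (2) in each variable gives $|Q(y)|\prod_i y_i\le2^N\mu$ on $[0,1]^j$. Hence $|Q|\le4^N\mu$ on $[1/2,1]^j$. For $y\in[0,1]^j$, Chebyshev's bound applied to $t\mapsto Q(\mathbf1-t(\mathbf1-y))$ now gives $|Q(y)|\le6^r4^N\mu$. This proves (4).

**The extremal point.** Let $z(y)$ be the number of zero coordinates of $y$, and let $w(y)$ be the product of its nonzero coordinates. Put
$$K=4N,\qquad h=\gamma+\left\lceil\frac{N\ln64}{\ln K}\right\rceil,\qquad\Phi(y)=|P(y)|\,w(y)\,K^{z(y)}.$$
Let $y^*$ maximize $\Phi$ over the points of $\Gamma^N$ with at most $h$ zeros, and write $z=z(y^*)$. By (4),
$$\Phi(y^*)\ge24^{-N}\max_{[0,1]^N}|P|>0.\tag{5}$$

**Step 1: $y^*$ has at least $\gamma$ zeros.** Suppose $z\le\gamma-1$. Then the support $S$ of $y^*$ has more than $r$ elements. For $U\subseteq S$, let $y^U$ be $y^*$ with the coordinates in $U$ set to zero. Every monomial of $P$ omits some variable of $S$, so
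$$\sum_{U\subseteq S}(-1)^{|U|}P(y^U)=0.\tag{6}$$

If $z+|U|\le h$, then $w(y^U)\ge w(y^*)$ and maximality give $|P(y^U)|\le K^{-|U|}|P(y^*)|$.

If $z+|U|>h$, fix $h$ of the zero coordinates of $y^U$ at zero, and apply (4) to the resulting polynomial in the other variables. Only points with exactly $h$ zeros contribute to the right side of (4). Therefore
$$|P(y^U)|\le24^NK^{-h}\Phi(y^*)\le24^NK^{\gamma-1-h}|P(y^*)|\le\frac{(24/64)^N}{K}|P(y^*)|.$$

The terms of (6) with $U\ne\emptyset$ thus have total absolute value at most
$$\left((1+1/K)^N-1+\frac{(48/64)^N}K\right)|P(y^*)|\le\left(e^{1/4}-1+\tfrac18\right)|P(y^*)|<|P(y^*)|.$$
This contradicts (6). So $z\ge\gamma$. By the hypothesis of the lemma and (5), $P(y^*)<0$.

**Step 2: raising the zeros preserves the sign.** Let $Z$ be the set of zero coordinates of $y^*$. Let $y'$ be $y^*$ with these coordinates raised to $1/m$. Let $R(u)$, for $u\in[0,1]^Z$, be $P$ with the other coordinates fixed as in $y^*$. For $U\subseteq Z$, let $R_U$ be $R$ with the variables outside $U$ set to zero. Since $z\le h$, maximality gives
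$$|R_U(u)|\prod_{i\in U}u_i\le K^{|U|}|P(y^*)|\qquad\text{for all }u\in\Gamma^U.$$

Let $\Delta_i$ denote evaluation at $u_i=1/m$ minus evaluation at $u_i=0$. Then
$$P(y')=\sum_{U\subseteq Z}\Big(\prod_{i\in U}\Delta_i\Big)R_U,$$
and the term for $U=\emptyset$ is $P(y^*)$. Applying (3) once in each variable of $U$ bounds the absolute value of the term for $U$ by
$$\left(\frac K{8N^2}\right)^{|U|}|P(y^*)|=(2N)^{-|U|}|P(y^*)|.$$
Hence $|P(y')-P(y^*)|\le(e^{1/2}-1)|P(y^*)|$, and so $P(y')<0$.

**Step 3: $y'$ satisfies (1).** By (5), $w(y^*)K^z\ge24^{-N}$. Also $m\le K^6$ and $K^h\le64^NK^{2\gamma}$. So
$$\prod_iy_i'=w(y^*)\,m^{-z}\ge24^{-N}K^{-7h}\ge(24\cdot64^7)^{-N}K^{-14\gamma}.$$
Since $\ln(24\cdot64^7)<33$, this gives (1). □

We now turn densities into instances. We tie blocks together in groups, so that the block size required depends on $r/d$ and not on $n$.

**Lemma A.2.** *For every integer $1\le r\le dn$ there are integers $a$, $N$ and $m=(2N)^6$, with $g\le a\le\min(n,r+2g)$ and $N\le4r/d$, such that the following holds. Let $W_i\subseteq C_i$ be nonempty sets, and let $A$ be a set of $a$ indices with $|W_i|\ge m$ for $i\in A$. Then there is a family $X$ of at most $2^{mN}$ subsets of $\bigcup_iW_i$ with two properties.*

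1. *Every $x\in X$ has $|x\cap W_i|\ge|W_i|/(2m)$ for all $i$, and $\sum_i\ln\big(|W_i|/|x\cap W_i|\big)=O(L(r))$.*
2. *Let $p$ be sound. Suppose $p$ has degree at most $r$ after the attributes outside $\bigcup_iW_i$ are set to $0$ and those in $\bigcup_{i\notin A}W_i$ are set to $1$. Then $p$ rejects some member of $X$.*

*Proof.* Put
$$b=\max\big(1,\lfloor\min(g,dn)/r\rfloor\big),\qquad a=br+g,\qquad\gamma=\lceil g/b\rceil,\qquad N=r+\gamma.$$
We have $br\le dn$ and $br\le\max(r,g)$, which gives the bounds on $a$. Since $b\le g$, we have $b\gamma\le2g$ and $bN\le r+3g$. Since $b\ge\min(g,dn)/(2r)$, we have $g/b\le2r/d$, and so $N\le4r/d$.

As $a\le bN$, we can divide $A$ into $N$ groups of at most $b$ indices. In each $W_i$ with $i\in A$, choose $m$ disjoint *cells* of size $\lfloor|W_i|/m\rfloor\ge|W_i|/(2m)$.

For a matrix $\sigma\in\{0,1\}^{N\times m}$, define an instance $x(\sigma)$ as follows. It contains $W_i$ for each $i\notin A$. For $i$ in group $\ell$, it contains the $j$th cell of $W_i$ when $\sigma_{\ell j}=1$. It contains nothing else.

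Let $X$ consist of those $x(\sigma)$ for which the row averages of $\sigma$ are positive and satisfy (1). Each such instance keeps at least one cell of every $W_i$ with $i\in A$. The sum in property 1 is at most
$$a\ln2+b\big(33N+14\gamma\ln(4N)\big)=O\big(r+g\ln(2r/d)\big)=O(L(r)).$$

For property 2, note that $p(x(\sigma))$ has degree at most $r$ in $\sigma$. By symmetrization, its average over the matrices with row averages $y\in\Gamma^N$ is a polynomial $P(y)$ of degree at most $r$.

If $y$ has at least $\gamma$ zeros, then at most $r$ rows are nonzero. In that case $x(\sigma)$ misses at least $a-br=g$ blocks and is normal, so $P(y)\le0$. Lemma A.1 now gives a positive $y$ that satisfies (1) and has $P(y)\le0$. Some matrix $\sigma$ with these row averages has $p(x(\sigma))\le0$. □

The last lemma shows that the adversary does not run out of large blocks too early.

**Lemma A.3.** *Let $1\le a\le\min(n,r+2g)$, $2\le B\le\sqrt k$ and $\Lambda\ge g\ln B$. Start from $V_i=C_i$, and present $M$ malicious instances. Suppose each has cost at most $\Lambda$ and all densities at least $1/B$. If fewer than $a$ of the sets $V_i$ then have size at least $B$, we have $M\ge(n-r)\ln k/(6\Lambda)$.*

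*Proof.* At least $n-a+1$ of the sets have size below $\sqrt k$. Summing costs gives $M\Lambda\ge\frac12(n-a)\ln k$. Looking at one small set gives $M\ln B\ge\frac12\ln k$, and so $M\Lambda\ge\frac12g\ln k$. Adding twice the second bound to the first, we get
$$3M\Lambda\ge\tfrac12(n-a+2g)\ln k\ge\tfrac12(n-r)\ln k.\qquad\square$$

### A.2 Proof for Theorem 4.1: Lower Bound

Take $a$ and $m$ from Lemma A.2, and put $B=2m$. Then $B^2\le4(8r/d)^{12}\le k$ and $g\ln B=O(L(r))$.

The adversary plays as long as at least $a$ of the sets $V_i$ have size at least $B$. If the current hypothesis is not sound, the adversary presents a normal instance that it accepts. Otherwise, the adversary applies Lemma A.2 with $W_i=V_i$, and presents a rejected member of $X$ as malicious.

Every round is a mistake. By Lemma A.3 with $\Lambda=O(L(r))$, play can continue for $\Omega((n-r)\ln k/L(r))$ rounds. The sets $V_i$ stay nonempty, so any target in their final product agrees with all the labels. As the algorithm is deterministic, this target and sequence can be fixed in advance. □

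### A.3 Proof for Theorem 4.1: Upper Bound

The algorithm maintains the sets $V_i$. We give three sound hypotheses. For each, we bound from below the cost $\Lambda$ of a rejected malicious instance. Write $u_i=1-y_i$.

**(i)** Let $p=\sum_iy_i-dn$. This is sound, because a normal instance has at most $dn$ nonzero densities. If $p\le0$, the AM–GM inequality gives $\Lambda\ge n\ln(1/d)$.

**(ii)** Let $p=g-\sum_iu_i^r$. This is sound, because a normal instance has $u_i=1$ for at least $g$ indices. We have
$$\ln(1/y_i)=\sum_{j\ge1}u_i^j/j\ge H_r\,u_i^r.\tag{7}$$
So $p\le0$ implies $\Lambda\ge gH_r$.

**(iii)** Let $q$ be the even number in $\{r,r+1\}$, and let $p=\sum_{j=0}^{q-1}(-1)^je_j(u)$. The Bonferroni inequalities, for independent events of probabilities $u_i$, give
$$\prod_iy_i-e_q(u)\le p\le\prod_iy_i.$$
The right inequality shows that $p$ is sound. If $p\le0$, the left inequality and $\sum_iu_i\le\Lambda$ give
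$$e^{-\Lambda}\le\Lambda^q/q!\le(e\Lambda/q)^q.$$
This is impossible for $\Lambda\le q/4$, since $e/4<e^{-1/4}$. So $\Lambda>r/4$.

The algorithm uses the hypothesis with the largest of the three guarantees, which we call $\Lambda^*$. Since $r\le dn$, we have $r/d\le r+g$. Hence
$$L(r)\le r+3gH_r+n\ln(1/d)\le8\Lambda^*.$$
The total cost is at most $n\ln k$, so there are at most $8n\ln k/L(r)$ mistakes. □

*Remark.* Let $n=g^2$ with $g\ge2$, and let $r=dn=n-g$. The hypothesis
$$\Big(g-\sum_{i\le2g}u_i^g\Big)\prod_{i>2g}y_i$$
is sound and has degree $r$. By (7), each of its mistakes lowers $\sum_{i\le2g}\ln|V_i|$ by at least $gH_g$. It therefore makes $O(\log k/\log n)$ mistakes, whereas $n\ln k/L(r)=\Theta(\log k)$. So $n-r$ cannot be replaced by $n$ in the lower bound.

### A.4 Proof for Theorem 4.2

**Part (a).** We remove the long monomials with a random restriction. Put
$$\rho=\min(\lceil r\rceil,\lceil dn/2\rceil),\qquad\lambda=\lceil s^{1/\rho}\rceil\ge2.$$
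Then $\rho\le\min(2r,dn,n/2)$. Take $a$ and $m$ from Lemma A.2 for degree $\rho$, and put $B=4\lambda m$.

We have $\lambda\le2\max(2,s^{2/(dn)})\le4k^{1/4}$ and $m\le(16r/d)^6$. So $B\le(32r/d)^6k^{1/4}\le\sqrt k$.

We also have $a\ln(2\lambda)=O(L(r))$. Indeed, $a\le2r+2g$. If $\rho=\lceil r\rceil$, then $\lambda=2$. Otherwise $\rho\ge dn/2$, and $a\le n$ gives $a\ln(2\lambda)\le a\ln4+2(\ln s)/d$. Since $g\le a$, it follows that $g\ln B=O(L(r))$ as well.

Let $p$ be sound and of size at most $s$. Let $A$ be a set of $a$ indices with $|V_i|\ge B$. For each $i\in A$, independently choose a uniformly random $W_i\subseteq V_i$ of size $\lfloor|V_i|/\lambda\rfloor$. This size is at least $|V_i|/(2\lambda)\ge m$. For $i\notin A$, let $W_i=V_i$.

Consider a monomial with more than $\rho$ distinct attributes in the blocks of $A$. It survives the restriction to $\bigcup_iW_i$ with probability at most $\lambda^{-\rho-1}<1/s$. So some choice of the $W_i$ removes all such monomials. As $p$ may be taken multilinear, Lemma A.2 applies with degree $\rho$.

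We obtain a rejected instance whose densities, relative to the $V_i$, are at least $1/B$. Its cost is at most $a\ln(2\lambda)+O(L(\rho))=O(L(r))$. The adversary now plays as in Appendix A.2. By Lemma A.3 and $\rho\le n/2$, this forces $\Omega(n\ln k/L(r))$ mistakes.

**Part (b).** Hypothesis (i) has size at most $nk+1$, and guarantees cost $n\ln(1/d)$. We construct two more sound hypotheses of size at most $s$.

For the first, draw a random monomial by choosing $dn+1$ blocks uniformly, and then one uniform attribute of $V_i$ in each chosen block. This monomial vanishes on normal instances. By Jensen's inequality, an instance of cost $\Lambda$ satisfies it with probability at least $e^{-\Lambda(dn+1)/n}\ge e^{-2d\Lambda}$.

Let $p$ be the sum of $s$ independent monomials of this kind. An instance of cost at most $(\ln s)/(4d)$ is rejected with probability at most $(1-s^{-1/2})^s\le e^{-\sqrt s}<2^{-nk}$. So some choice of $p$ accepts all such instances. This guarantees cost $\Omega(r/d)$.

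For the second, let $\rho=\lfloor r/4\rfloor$ and $F=\sum_iu_i^\rho$. Note that $r\ge20$. The absolute values of the coefficients of $F$ sum to some $\omega\le n2^\rho\le ns^{1/4}$.

Sample $s-1$ monomials of $F$ independently, with probabilities proportional to these absolute values. Multiply each by $\omega$ and by the sign of its coefficient, and let $\tilde F$ be their average. By Hoeffding's inequality and $s\ge(nk)^{10}$, every instance $x$ satisfies
$$\Pr\big[|\tilde F(x)-F(x)|>\tfrac14\big]\le2e^{-(s-1)/(32\omega^2)}\le2e^{-\sqrt s/(64n^2)}\le2e^{-nk}<2^{-nk}.$$
So we can fix an $\tilde F$ that is within $1/4$ of $F$ on all instances. Then $p=g-\frac14-\tilde F$ is sound. If $p\le0$, then $F\ge g-\frac12\ge g/2$. By (7), the cost is then at least $gH_\rho/2=\Omega(g\ln2r)$.

Since $L(r)\le r/d+g\ln(2r)+n\ln(1/d)$, the best of the three hypotheses guarantees cost $\Omega(L(r))$ for each mistake. □

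## B Proofs for Section 5

### B.1 Proof for Theorem 5.1

We use the probabilistic polynomial for OR from [2, 3, 16], with an extra factor that ties its error to the cost.

The algorithm updates the sets $V_i$ after every malicious instance, and uses fresh randomness in every round. For each block $i$, it chooses a uniform attribute $\alpha_i\in V_i$. For each $0\le j\le\lceil\log k\rceil$, it also chooses $t$ independent subsets of $C_i$, each containing every attribute independently with probability $2^{-j}$. Let $\mathcal S_i$ be the list of all these subsets, and put
$$q_i(x)=(1-x_{\alpha_i})\prod_{S\in\mathcal S_i}\Big(1-\sum_{\alpha\in S}x_\alpha\Big),\qquad p=g-\sum_iq_i^2.$$
The degree of $p$ is at most the stated value. If $x$ misses block $i$, then $q_i(x)=1$. So $p$ is always sound.

Let $x$ be malicious, and let $v=|x\cap C_i|\ge1$. For $j=\lceil\log v\rceil$, a subset drawn at rate $2^{-j}$ meets $x$ exactly once with probability
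$$v2^{-j}(1-2^{-j})^{v-1}\ge\frac1{2e}>\frac16.$$
When this happens, $q_i(x)=0$. Hence
$$\Pr[q_i(x)\ne0]\le(1-y_i)(5/6)^t\le(5/6)^t\ln(1/y_i).$$
The hypothesis can reject $x$ only if some $q_i(x)\ne0$. This has probability at most $(5/6)^t\operatorname{cost}(x)$. The costs sum to at most $n\ln k$ on every sequence, which proves the theorem. □

### B.2 Proof for Theorem 5.2

Use the parameters of Appendix A.2, and let $M=\lceil(n-r)\ln k/(6\Lambda)\rceil$. The family $X$ of Lemma A.2 depends on the sets $V_i$, but not on the hypothesis. We use this to build a random sequence that does not depend on the algorithm.

Put $\eta=2^{-nk-1}$. In each round, with probability $\eta$, present a uniform member of the current family $X$ as malicious. Otherwise, present a uniform normal instance. Stop after $M$ malicious instances. By Lemma A.3, the family $X$ is available until then. Choose the target from the final sets $V_i$.

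Condition on the past and on the current hypothesis. If the hypothesis is sound, it errs with probability at least $\eta2^{-mN}$. If it is not sound, it errs with probability at least $(1-\eta)2^{-nk}\ge\eta$.

The expected number of rounds is $M/\eta$, so the expected number of mistakes is at least $2^{-mN}M$. The sequence is finite with probability one and independent of the algorithm's coins. Therefore some fixed finite sequence achieves this bound.

Finally, $mN=O((r/d)^7)$, $n-r\ge n/(2r)$ and $L(r)\le3gr/d$. Thus
$$2^{-mN}M\ge2^{-O((r/d)^7)}\,\frac{n\ln k}{g}=2^{-O((r/d)^7)}\,\frac{\ln k}{1-d}.\qquad\square$$
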